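# Estimating the Error Distribution in Nonparametric Regression: Exact Rates in the Mallows Metric

Claude

*Autonomous unpublished manuscript*

The residual bootstrap replaces the error distribution by an estimate, and the usual bound on the Mallows distance between the two contains the root mean squared error of the fitted curve. This article determines how much of that cost is unavoidable. The design is equally spaced, the curve is bounded and Hölder continuous with known exponent $\alpha\le1$ and known constants, and the errors are independent and identically distributed with mean 0. They need not have a density. If a moment of order $q>2p$ is bounded, the minimax risk in the Mallows metric of order $p\ge1$ is of exact order $n^{-1/(2p)}+(\log n/n)^{\alpha}$, unless $p=1$ and $\alpha=\frac12$. The first term is the rate for observed errors. The second, including its logarithm, is the cost of not knowing the curve. In the excepted case the root-$n$ rate is shown to be unattainable, but the bounds differ by a factor $\log n$. For $p=1$ and $\alpha\neq\frac12$, exact rates are also found for a scale of classes of smoother error distributions. The estimator is based on residuals from a pilot curve that uses whatever fine structure the errors possess to align the observations. It requires an exhaustive search and is not proposed for routine use. The lower bound is obtained by hiding short jumps of the curve at random places.

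KEY WORDS: Cycle slips; Minimax risk; Residual bootstrap; Wasserstein distance.

## 1. INTRODUCTION

A residual bootstrap draws artificial errors from an estimate $\hat F$ of the error distribution $F$. Let $d_p(F,G)$ be the infimum of $(E|U-V|^p)^{1/p}$ over pairs with marginal distributions $F$ and $G$. If $\hat F$ and $F$ have mean 0, the resampled and true distributions of a linear statistic $\sum a_i\varepsilon_i$ with $\sum a_i^2=1$ are within $d_2(\hat F,F)$ of each other (Bickel and Freedman 1981). Equality holds when the statistic is a single error. The Mallows distance $d_2(\hat F,F)$ is therefore the worst error of the bootstrap over such statistics.

Härdle and Bowman (1988) justified the residual bootstrap for kernel regression without assuming that $F$ has a density. Their proof bounds the distance between the empirical distributions of residuals and errors by the root mean squared error of the pilot curve. This is of order $n^{-2/5}$ in their setting, and of order $n^{-\alpha/(2\alpha+1)}$ for a curve with Hölder exponent $\alpha$. The loss is real for kernel residuals. If the errors are $\pm1$, each residual misses the support of $F$ by the error of the fit. We ask whether every estimator must suffer this loss, and what the smallest possible loss is.

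Earlier work avoids the loss by assuming that $F$ is smooth. Akritas and Van Keilegom (2001) and Müller, Schick, and Wefelmeyer (2004) obtained root-$n$ expansions of residual distribution functions, the latter for a twice differentiable curve and a Lipschitz error density. Efromovich (2005) estimated a smooth error density as accurately as if the errors were observed. Devroye, Felber, Kohler, and Krzyżak (2012) proved consistency for an arbitrary density. With a rough curve, the error variance can be estimated at the rate $n^{-1/2}+n^{-2\alpha}$ (see Wang, Brown, Cai, and Levine 2008). We know of no published minimax rate for an arbitrary $F$.

An informal argument suggests the answer. Over $k$ design points the curve moves by about $s=(k/n)^\alpha$. If a shift by $s$ changes $F$ by more than $(\log n/k)^{1/2}$ in Hellinger distance, the data reveal such shifts, and the curve can be followed to within $s$. If it does not, a centered misalignment of size $s$ changes $F$ by only about $s(\log n/k)^{1/2}$ in $d_2$. For $\alpha<\frac12$ this product is largest when $k$ is of order $\log n$, and it then equals $(\log n/n)^\alpha$.

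We use the following model.

*Condition 1.* $Y_i=m(x_i)+\varepsilon_i$, with $x_i=(i-\frac12)/n$ $(i=1,\dots,n)$. The errors are independent, with distribution $F$, mean 0, and variance at most 1. For known $0<\alpha\le1$ and $L\ge1$, we have $|m|\le L$ and $|m(x)-m(x')|\le L|x-x'|^\alpha$.

The next condition grades the smoothness of $F$. The estimator does not use it.

*Condition 2.* Either $\gamma=0$, in which case nothing is assumed, or $0<\gamma<1$ and $F$ has a density $f$ with
$$\int\{f^{1/2}(y+u)-f^{1/2}(y)\}^2dy\le B^2|u|^{2\gamma}\quad\text{for all }u.$$

Uniform and exponential errors, for example, have $\gamma=\frac12$. Throughout, we write
$$\ell=(\log n)/n,\qquad r_n=\ell^{\,\alpha(1+\gamma)/(1+2\alpha\gamma)},$$
so that $r_n=\ell^\alpha$ when $\gamma=0$.

Section 2 constructs the estimator, Section 3 gives the lower bound, and Section 4 derives the minimax rates. Section 5 comments on what remains open. The theorems are proved in the Appendix.

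## 2. RESIDUALS FROM AN ALIGNED PILOT CURVE

Let $\kappa(y)=e^{-y}/(1+e^{-y})^2$ be the logistic density, and put $\kappa_s(y)=\kappa(y/s)/s$. Let $f_s$ be the density of $F_s=F*\kappa_s$. The sensitivity of $F$ to shifts of size $s$ is measured by
$$A(s)=s^2\int f_s'^{\,2}/f_s .$$

Adding noise to the data and working with this smoothed Fisher information are ideas taken from Gupta, Lee, Price, and Valiant (2022), who estimated a location parameter with $F$ known. Young, Shah, and Samworth (2026) adapted local polynomial regression to an unknown error distribution. Here $F$ may be discrete, so its shape must be learned from short blocks that have not yet been aligned, much as in multireference alignment (Perry, Weed, Bandeira, Rigollet, and Singer 2019). It helps that the curve is needed only up to an additive constant, since the residuals will be recentered.

Fix the constants
$$D=2^{1/\alpha},\quad \beta=\frac1{60D^{3/2}},\quad \eta=\frac{\beta}{240D},\quad \delta=\frac{\eta}{48D^{1/2}},$$
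and a sufficiently large $M\ge1$ that depends only on $\alpha$ and $L$. Put $\bar s=\ell^{\alpha/(2\alpha+1)}$. Let $\mathcal S$ consist of the numbers $2^{-j}\bar s$ $(j\ge0)$ that are at least $\ell^\alpha$, and define
$$\tau=\tau(s)=M\{\ell s^{-1/\alpha}+(\ell/s)^{2/3}\}.$$

Divide the design into $N=\lfloor n/3\rfloor$ consecutive triples. Their first, second, and third members form three subsamples. For each $s\in\mathcal S$, group the triples into consecutive blocks of between $k$ and $2k$ triples, where $k=\lfloor(n/12)(\delta s/L)^{1/\alpha}\rfloor$. The curve then varies by at most $\delta s$ over any two adjacent blocks.

Put $X_i=Y_i+s\zeta_i$, where the $\zeta_i$ are independent logistic variables. Let $\Psi_s$ be the finite class of functions with the following properties:

- They are constant on each cell $[j\delta s,(j+1)\delta s)$.
- Their values are multiples of $1/n$ in $[-1,1]$.
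- They vanish on cells that do not meet $[-R,R]$, where $R=(\delta\tau)^{-1/2}$.

For a block $I$, a function $\psi\in\Psi_s$, and a trial level $z$, define
$$T_I(\psi,z)=\min_{\pm}\frac{\pm\sum\psi(X_i-z\pm\beta s)}{\sum\{\psi^2(X_i-z\pm\beta s)+\tau\}},$$
where the sums run over the members of one subsample in $I$. A large value of $T_I$ indicates that the estimating function $\psi$ changes sign near $z$. Two searches are made, with ties broken by a fixed rule.

*Step 1.* Using the first subsample, find $\psi\in\Psi_s$ such that every block has a level $z\in\delta s\mathbb Z\cap[-2L,2L]$ with $T_I(\psi,z)\ge3\eta$.

*Step 2.* Using this $\psi$ and the second subsample, find levels $z_I\in\delta s\mathbb Z\cap[-5L,5L]$ such that $T_I(\psi,z_I)\ge\eta$ for every block and adjacent levels differ by at most $2\delta s$.

Let $\hat s$ be the smallest scale at which both searches succeed, and put $\hat m_j=z_I$ when triple $j$ lies in block $I$.

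If no scale succeeds, put $\hat s=\bar s$ and use a median of means. Form blocks of between $k_0$ and $2k_0$ triples, where $k_0=\lceil n\bar s^{1/\alpha}\rceil$. Split the first subsample of each block into $\lceil40\log n\rceil$ nearly equal groups, and let $\hat m_j$ be the median of the group means, truncated to $[-L,L]$.

Let $s^*$ be the smallest $s\in\mathcal S$ with $A(s)\ge\tau(s)$, or $\bar s$ if there is none.

*Theorem 1.* Under Condition 1, for $n\geq n_0(\alpha,L)$, with probability at least $1-n^{-2}$ we have $\hat s\le s^*$ and
$$\max_j\{\hat m_j-m(x_{3j})\}-\min_j\{\hat m_j-m(x_{3j})\}\le C_1\hat s,$$
where $C_1$ depends only on $\alpha$ and $L$.

Now recenter the residuals $Y_{3j}-\hat m_j$ to have mean 0, and let $\hat F$ be their empirical distribution convolved with $\kappa_{\hat s}$. Sampling from $\hat F$ is thus a smoothed residual bootstrap. Let $\tilde F_N$ be the empirical distribution of the recentered true errors of the third subsample.

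*Theorem 2.* Under Conditions 1 and 2, for every $p\ge1$,
$$d_p(\hat F,F)\le d_p(\tilde F_N,F)+\Delta_p .$$
For large $n$ the remainder satisfies the following bounds, with $C$ depending only on $\alpha$, $L$, $\gamma$, $B$, and $p$.

(a) If $p\le2$, then
$$E\Delta_p\le C\times\begin{cases}r_n,&\alpha<\frac12,\\ (\log n)^{3/2}n^{-1/2},&\alpha=\frac12,\\ \ell^{(4\alpha+1)/(6\alpha+3)}=o(n^{-1/2}),&\alpha>\frac12.\end{cases}$$

(b) If $p>2$, then $E\Delta_p\le C(\ell^\alpha+\ell^{2/(3p)})$.

The curves considered by Härdle and Bowman have $\alpha=1$. Given bounds on the curve, its slope, and the variance, their remainder $n^{-2/5}$ can therefore be replaced by $(\log n/n)^{5/9}$.

## 3. A LOWER BOUND

Consider a nearly normal density with a ripple of period $s$. The ripple determines the curve modulo $s$, whereas the mean of the errors determines the curve itself, but only coarsely. To find the position of the ripple relative to the mean, one must count the periods that the curve passes through over a long stretch. The count fails if the curve can move by a whole period without being noticed, an event known in phase tracking as a cycle slip (Viterbi 1963). A similar rippled density was used by Gupta et al. (2022) to show the limits of Fisher information in a single sample.

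A slip at a known place can remain unnoticed only if it carries a bounded amount of information. A slip at an unknown place can carry information of order $\log n$. This is the source of the logarithm.

*Theorem 3.* Let $0<\alpha\le\frac12$, $0\le\gamma<1$, $q\ge2$, and $B\ge B_0(q)$. There is a constant $c>0$ and, for each large $n$, a pair of symmetric distributions with the following properties. Both satisfy Condition 2 and $E|\varepsilon|^q\le1$, and
$$\inf_{\hat F}\ \sup_{m,F}\ P\{d_1(\hat F,F)\ge c\,r_n\}\ge\tfrac12-o(1).$$
Here $m$ ranges over the curves of Condition 1, $F$ over the pair, and $\hat F$ over all estimators, randomized or not.

## 4. MINIMAX RATES

If $E|\varepsilon|^q\le1$ and $q>2p$, the empirical distribution $F_N$ of $N$ observed errors satisfies $Ed_p^p(F_N,F)\le C_{p,q}N^{-1/2}$ (Fournier and Guillin 2015, theorem 1). Recentering adds at most $N^{-1/2}$ to the expected distance. Hence
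$$Ed_p(\tilde F_N,F)\le Cn^{-1/(2p)}.\tag{1}$$

*Corollary 1.* Let $p\ge1$, $q>2p$, and $(p,\alpha)\ne(1,\frac12)$. Over all $(m,F)$ that satisfy Condition 1 and $E|\varepsilon|^q\le1$,
$$\inf_{\hat F}\sup_{m,F}Ed_p(\hat F,F)\asymp n^{-1/(2p)}+(\log n/n)^\alpha .$$

*Proof.* The upper bound follows from (1) and Theorem 2 with $\gamma=0$. For the first term of the lower bound, take $m=0$ and two symmetric distributions on $\{-1,0,1\}$ whose masses at 0 are $\frac12$ and $\frac12+\frac14n^{-1/2}$. The total variation distance between the samples stays bounded away from 1, and $d_p^p\ge\frac14n^{-1/2}$. The second term matters only when $\alpha\le\frac12$, and it then follows from Theorem 3 because $d_p\ge d_1$. ∎

In the metric $d_2$, ignorance of the curve thus costs nothing in rate exactly when $\alpha>\frac14$. The bound through the mean squared error of the pilot gives this conclusion only for $\alpha\ge\frac12$.

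*Corollary 2.* Let $q>2$, $0\le\gamma<1$, and $B\ge B_0(q)$. Over all $(m,F)$ that satisfy Conditions 1 and 2 and $E|\varepsilon|^q\le1$, the minimax risk in $d_1$ is of exact order $r_n$ if $\alpha<\frac12$ and $n^{-1/2}$ if $\alpha>\frac12$. If $\alpha=\frac12$, it lies between constant multiples of $(\log n)^{1/2}n^{-1/2}$ and $(\log n)^{3/2}n^{-1/2}$.

*Proof.* Combine (1) with Theorems 2 and 3. The lower bound $n^{-1/2}$ comes from $m=0$ and two normal distributions whose standard deviations have ratio $1-n^{-1/2}$. ∎

Smoothness of order $\gamma<1$ therefore improves the rate for rough curves, but it neither removes the logarithm nor moves the threshold for root-$n$ estimation. A single estimator attains the rates of both corollaries, without knowledge of $p$, $q$, $\gamma$, or $B$.

## 5. DISCUSSION

The error of the pilot curve is not the right measure of what is lost by using residuals. Distributions that are easily damaged by misalignment are also those that allow accurate alignment, and the loss that remains is due to cycle slips.

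The results have several limitations. The power of the logarithm is not determined when $p=1$ and $\alpha=\frac12$. The estimator needs $\alpha$, $L$, and a bound on the variance, and we have no efficient algorithm for Step 1. The constants were chosen for ease of proof. Finally, a good estimate of $F$ deals only with the stochastic part of a smoother, so its bias must still be handled separately in confidence bands.

## APPENDIX: PROOFS OF THE THEOREMS

Throughout, $n$ is large, and $C$ denotes a constant that may change from line to line.

### A.1 Preliminaries

Let $\lambda(y)=1/(\pi\cosh y)$ and $\lambda_s(y)=\lambda(y/s)/s$. The characteristic functions of $\kappa$ and $\lambda$ are $\pi t/\sinh(\pi t)$ and $1/\cosh(\pi t/2)$, so $\kappa_s=\kappa_{s/2}*\lambda_s$. Also $|\kappa'|\le\kappa$ and $|\lambda'|\le\lambda$. It follows that $|sf_s'|\le f_s$ and $A(s)\le1$, and that for every $F$,
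$$f_s(y+u)\le e^{|u|/s}f_s(y).\tag{A.1}$$

For a probability density $\upsilon$, a positive function $f$, and $p\ge1$, Hölder's inequality gives
$$\int\frac{|\upsilon*g|^p}{(\upsilon*f)^{p-1}}\le\int\frac{|g|^p}{f^{p-1}}.\tag{A.2}$$
Since $f_s'=\lambda_s*f'_{s/2}$ and $|sf_s''|\le\lambda_s*|f'_{s/2}|$, both $A(s)$ and $s^4\int f_s''^{\,2}/f_s$ are at most $4A(s/2)$.

Let $s=2^{-j}\bar s\le s^*$. If $s/2\in\mathcal S$, then $A(s/2)<\tau(s/2)\le D\tau(s)$. Otherwise $s<2\ell^\alpha$, and $A(s/2)\le1\le D\tau(s)$. In either case,
$$A(s)\le4D\tau(s),\qquad s^4\int f_s''^{\,2}/f_s\le4D\tau(s).\tag{A.3}$$

Condition 2 implies that, for all $s$,
$$A(s)\le Cs^{2\gamma}.\tag{A.4}$$
This is trivial for $\gamma=0$. For $\gamma>0$, the fact that $\kappa'$ is odd gives $|sf_s'(y)|\le\frac12\int\kappa_s(u)|f(y-u)-f(y+u)|\,du$. By the Cauchy–Schwarz inequality,
$$\{sf_s'(y)\}^2\le f_s(y)\int\kappa_s(u)\{f^{1/2}(y-u)-f^{1/2}(y+u)\}^2du .$$
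Dividing by $f_s(y)$ and integrating proves (A.4).

### A.2 Proof of Theorem 1

Fix $s\in\mathcal S$ with $s\le s^*$. For $|\psi|\le1$, define
$$\Gamma(u)=\int\psi(y)f_s(y-u)\,dy,\qquad W(u)=\tau+\int\psi^2(y)f_s(y-u)\,dy,$$
$$\Lambda(\psi,u)=\min_\pm\frac{\pm\Gamma(u\pm\beta s)}{W(u\pm\beta s)}.$$
The Cauchy–Schwarz inequality and (A.3) bound both $s|\Gamma'|$ and $s^2|\Gamma''|$ by $\{4D\tau(W-\tau)\}^{1/2}$. Hence
$$s|\Gamma'|\le D^{1/2}W,\qquad s^2|\Gamma''|\le D^{1/2}W,\qquad s|W'|\le W.\tag{A.5}$$

*Lemma 1.* Suppose that $|m(x_i)-z-u|\le4\delta s$ throughout block $I$. Let $t\in\{\eta,3\eta\}$ and $c_0=\eta^2/100$.

(a) If $\Lambda(\psi,u)\le t-\eta$, then $P\{T_I(\psi,z)\ge t\}\le e^{-c_0k\tau}$.

(b) If $\Lambda(\psi,u)\ge t+\eta$, then $P\{T_I(\psi,z)<t\}\le2e^{-c_0k\tau}$.

*Proof.* Fix a sign. Put $v=u\pm\beta s$, $\psi_i=\psi(X_i-z\pm\beta s)$, and $S_i=\pm\psi_i-t(\psi_i^2+\tau)$. Then $ES_i$ is the value of $\pm\Gamma-tW$ at a point within $4\delta s$ of $v$. In that range $W\le3W(v)$, so (A.5) gives
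$$|ES_i-\{\pm\Gamma(v)-tW(v)\}|\le24\delta D^{1/2}W(v)=\eta W(v)/2.$$
Also $\operatorname{var}S_i\le12W(v)$ and $|S_i-ES_i|\le4$. By Bernstein's inequality, the average of the $S_i$ deviates from its mean by $\eta W(v)/2$ in a given direction with probability at most $e^{-c_0kW(v)}\le e^{-c_0k\tau}$. Use the minimizing sign for (a) and both signs for (b). ∎

*Lemma 2.* If also $A(s)\ge\tau$, then some $\psi\in\Psi_s$ has $\Lambda(\psi,0)\ge4\eta$.

*Proof.* Put $\rho=-sf_s'/f_s$, and let $\bar\rho$ be its $f_s$-weighted average on each cell. Since $s\rho'=\rho^2-s^2f_s''/f_s$ and $|\rho|\le1$, (A.3) gives $s^2\int\rho'^2f_s\le16D\tau$. On each cell, $(\rho-\bar\rho)^2$ is at most $\delta s$ times the integral of $\rho'^2$ over that cell. With (A.1) this yields
$$\int(\rho-\bar\rho)^2f_s\le48D\delta^2\tau .$$

Obtain $\psi$ from $\bar\rho$ by setting it to 0 on cells that miss $[-R,R]$ and rounding toward 0 elsewhere. Chebyshev's inequality gives $\int_{|y|>R}f_s\le5\delta\tau$, and $1/n\le\delta\tau$. Hence $\int|\psi-\bar\rho|f_s\le6\delta\tau$. Since $\int\bar\rho f_s=0$, it follows that $|\Gamma(0)|\le6\delta\tau$ and
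$$s\Gamma'(0)=\int\psi\bar\rho f_s\ge A(s)-48D\delta^2\tau-6\delta\tau\ge\tau/2 .$$

Moreover $W(0)\le\tau+A(s)\le5D\tau$, so $W\le15D\tau$ on $[-s,s]$. Taylor's formula and (A.5) give
$$\pm\Gamma(\pm\beta s)\ge\beta\tau/2-6\delta\tau-\tfrac{15}2\beta^2D^{3/2}\tau\ge\beta\tau/4 .$$
Therefore $\Lambda(\psi,0)\ge\beta/(60D)=4\eta$. ∎

We have $k\tau\ge(M/24)(\delta/L)^{1/\alpha}\log n$, so $M$ may be chosen to make $e^{-c_0k\tau}\le n^{-8}$. There are at most $n$ scales, $n$ blocks, and $n^2$ trial levels. Let $\mu_I$ be the value of $m$ at the first point of block $I$.

*Any output of Step 2 is accurate.* Condition on $\psi$, which is independent of the second subsample. Call $(I,z)$ false if $\Lambda(\psi,u)\le0$ for some $u$ within $3\delta s$ of $\mu_I-z$. By Lemma 1(a), except with probability $n^{-4}$, no false pair at any scale $s\le s^*$ has $T_I\ge\eta$.

For any output of Step 2, $\Lambda(\psi,\cdot)$ is then positive on the intervals of radius $3\delta s$ about the points $\mu_I-z_I$. Consecutive centers differ by at most $3\delta s$, so the union of these intervals is an interval. It cannot contain both $u$ and $u+2\beta s$, for then $\Gamma(u+\beta s)$ would be both positive and negative. Its length is therefore at most $2\beta s$, and it contains every $m(x_{3j})-\hat m_j$.

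*Both steps succeed at $s=s^*$ if $A(s^*)\ge\tau(s^*)$.* By Lemma 1(b), the function of Lemma 2 meets the requirement of Step 1, with $z$ the level nearest to $\mu_I$, except with probability $2n^{-7}$.

Call $\psi$ useless if $\Lambda(\psi,u)\le2\eta$ for all $|u|\le3L$. By Lemma 1(a), a useless function meets the requirement in a given block with probability at most $n^2e^{-c_0k\tau}\le e^{-c_0k\tau/2}$. The blocks are independent and number at least $N/(2k)$, so it does so in every block with probability at most $e^{-c_0N\tau/4}$. On the other hand, the second term of $\tau$ ensures that
$$\log\#\Psi_s\le C(s^{-1}\tau^{-1/2}+1)\log n\le Cn\tau/M,$$
with $C$ independent of $M$. For large $M$, the probability that a useless function is selected is thus at most $e^{-c_0N\tau/8}\le n^{-8}$.

Otherwise, the selected function has $\Lambda(\psi,u_0)>2\eta$ for some $|u_0|\le3L$. The levels nearest to $\mu_I-u_0$ lie in $[-5L,5L]$, and adjacent ones differ by at most $2\delta s$. By Lemma 1(b), they meet the requirement of Step 2 except with probability $2n^{-7}$.

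*The median of means is accurate.* Each group has at least $\bar s^{-2}/C$ members, so its mean error exceeds $C\bar s$ in absolute value with probability at most $\frac14$. By Hoeffding's inequality, half of the groups of a block do so with probability at most $n^{-5}$. Since $m$ varies by at most $C\bar s$ on a block, the estimate is uniformly within $C\bar s$ of $m$, except with probability $n^{-4}$.

These three statements prove the theorem. ∎

### A.3 Proof of Theorem 2

Condition on the first two subsamples and the $\zeta_i$. Off the event of Theorem 1, the pilot is still bounded, so $d_p(\hat F,\tilde F_N)\le C$. This contributes $Cn^{-2}$ to $E\Delta_p$.

On that event, write $s=\hat s$. The recentered residuals are $\varepsilon_{3j}-\bar\varepsilon+u_j$, where the $u_j$ are fixed, $\sum u_j=0$, and $|u_j|\le C_1s$. Let $\nu$ be the empirical distribution of the $u_j$. Convolution does not increase $d_p$, so
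$$d_p(\hat F,F)\le d_p(\tilde F_N,F)+d_p(F_s*\nu,F)+d_p(\hat F,\tilde F_N*\nu*\kappa_s).$$
The last two terms are a bias part and a variance part. They increase with $p$, so it suffices to bound them for $p\ge2$.

We use a known inequality (see Peyre 2018 for $p=2$). For distribution functions $G_0,G_1$ with positive continuous densities $g_0,g_1$,
$$d_p(G_0,G_1)\le p\Big(\int|G_1-G_0|^p/g_0^{p-1}\Big)^{1/p}.\tag{A.6}$$
Indeed, let $g_t=(1-t)g_0+tg_1$. The $t$-derivative of the quantile function of $g_t$ has $L_p$ norm $(\int|G_1-G_0|^p/g_t^{p-1})^{1/p}$. Use $g_t\ge(1-t)g_0$ and integrate over $t$.

*The bias part.* If $U$ has mean 0 and $G$ has density $g$ with bounded derivative, Taylor's formula gives
$$EG(y-U)-G(y)=(\omega*g')(y),$$
where $\omega(u)=E(U-u)_+$ for $u\ge0$ and $\omega(u)=E(u-U)_+$ for $u<0$.

First take $G=F_{s/2}$ and $U\sim\lambda_s$. Then $\omega\le2s^2\lambda_s$. Apply (A.6) with $g_0=f_s=\lambda_s*f_{s/2}$, followed by (A.2) and the bound $|(s/2)f'_{s/2}|\le f_{s/2}$. The result is
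$$d_p(F_s,F_{s/2})\le CsA(s/2)^{1/p}.$$

Next take $G=F_s$ and $U\sim\nu$. Then $\omega\le Cs^2\upsilon$, where $\upsilon$ is the uniform density on $[-C_1s,C_1s]$, and $f_s\ge e^{-C_1}\upsilon*f_s$ by (A.1). The same steps give $d_p(F_s*\nu,F_s)\le CsA(s)^{1/p}$.

The first bound holds at every scale, and $d_p(F_t,F)\le Ct\to0$ as $t\to0$. Summing, and using $s\le s^*$, (A.3), and (A.4), we obtain
$$d_p(F_s*\nu,F)\le C\sum_{t}t\min(t^{2\gamma},\ell t^{-1/\alpha})^{1/p}+C\ell^{2/(3p)}\bar s^{\,1-2/(3p)},\tag{A.7}$$
where $t$ runs over the numbers $2^{-j}\bar s$ $(j\ge0)$.

*The variance part.* Translate both distributions by $\bar\varepsilon$. Given the unordered errors $e_1,\dots,e_N$ of the third subsample, their assignment to design points is a uniform random permutation $\pi$. The first distribution function at $y$ is
$$N^{-1}\sum_ja_{\pi(j)j},\qquad a_{ij}=\mathcal K\{(y-e_i-u_j)/s\},$$
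where $\mathcal K$ is the logistic distribution function. The second is its conditional mean.

By the variance formula of Hoeffding (1951), the variance of $\sum_ja_{\pi(j)j}$ is $(N-1)^{-1}$ times the sum of squares of the doubly centered array. It is therefore at most $(N-1)^{-1}\sum_{i,j}(a_{ij}-b_i)^2$ for any numbers $b_i$. Take $b_i=\mathcal K\{(y-e_i)/s\}$, and write $k_i(y)=\kappa\{(y-e_i)/s\}$. By (A.1), $|a_{ij}-b_i|\le Ck_i(y)$, and the density of the second distribution is at least $(CNs)^{-1}\sum_ik_i(y)$.

Thus (A.6) gives, for every $r>0$,
$$Ed_2^2(\hat F,\tilde F_N*\nu*\kappa_s)\le\frac{Cs}N\,E\int\max_ik_i(y)\,dy\le\frac{Cs}N\Big(r+\frac{5Ns}{r^2}\Big).$$
The last step bounds the maximum by $\frac14$ on $[-r,r]$ and by the sum elsewhere. The choice $r=(Ns)^{1/3}$ gives $Cs^{4/3}n^{-2/3}$.

The two quantile functions are each within $C_1s$ of that of $\tilde F_N*\kappa_s$, so $d_p^p\le(2C_1s)^{p-2}d_2^2$. The expected variance part is therefore at most a constant multiple of the last term of (A.7).

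*The rates.* For $p=2$, the two expressions in the minimum in (A.7) agree at $t=\ell^{\alpha/(1+2\alpha\gamma)}$, where the summand equals $r_n$. There are three cases.

- If $\alpha<\frac12$, the summands decrease geometrically on both sides of this point, and the sum is $O(r_n)$.
- If $\alpha=\frac12$, the sum is $O(\ell^{1/2}\log n)$.
- If $\alpha>\frac12$, the sum is $O(\ell^{2\alpha/(2\alpha+1)})$.

The last term of (A.7) is $C\ell^{(4\alpha+1)/(6\alpha+3)}$. It is $O(r_n)$ when $\alpha\le\frac12$ and is the dominant term otherwise. This proves (a).

For $p>2$, take $\gamma=0$. The sum is $O(\ell^\alpha)$ if $p\alpha<1$ and $O(\ell^{1/p}\log n)$ otherwise. This proves (b). ∎

### A.4 Proof of Theorem 3

Put $\xi=\alpha(1-\gamma)/4$ and
$$s=\tfrac\xi4\,\ell^{\alpha/(1+2\alpha\gamma)},\qquad a=\tfrac12s^\gamma,\qquad k=\lceil n(s/L)^{1/\alpha}\rceil,$$
$$w=\log^2n,\qquad J=\lceil\log^3n\rceil,\qquad K=\lceil n^\xi\rceil,\qquad T=4JKk.$$
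Then $as\asymp r_n$. Since $s^{2\gamma}k\le(\xi/4)\log n+1$ and $s^{2-2\gamma}\le\ell^{4\xi}$, we have
$$4a^2k\le(\xi/2)\log n,\qquad s^2T\le n^{-\xi}.\tag{A.8}$$

*The two distributions.* Let $G$ be standard normal and $\sigma=\frac12(E|G|^q)^{-1/q}$. For $\theta\in\{0,\frac12\}$, let $F^\theta$ be the distribution of $\sigma G+sU$, where, given $G$, the variable $U$ has density
$$1+a\cos2\pi(\sigma G/s+u+\theta)\qquad(|u|\le\tfrac12).$$
The density of $F^\theta$ is $g(y)\{1\pm a\cos(2\pi y/s)\}$, where $g$ is the $N(0,\sigma^2)$ density convolved with the uniform density on $[-s/2,s/2]$. Both distributions are symmetric, and $E|\varepsilon|^q\le1$.

A shift by $u$ changes the square root of either density, in $L_2$, by at most
$$C\min(|u|/\sigma,1)+Ca\min(|u|/s,1)\le B_0(q)|u|^\gamma .$$
Hence Condition 2 holds. The characteristic function of $g$ vanishes at $4\pi/s$. The Lipschitz test function $(s/2\pi)\cos(2\pi y/s)$ therefore gives
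$$d_1(F^0,F^{1/2})\ge as/(2\pi).\tag{A.9}$$

*The random curve.* Under hypothesis $\theta$, draw independent levels $Z_0,Z_1,\dots$ from $\mathbb Z+\theta$, with probabilities proportional to $\exp\{-z^2/(2w^2)\}$. Divide the design into stretches of $T$ points, generating and then discarding extra observations if the last is incomplete. With probability tending to 1, all the levels used lie in $[-J,J]$. Suppose for now that they do.

On stretch $b$, the function $m/s$ moves from $Z_{b-1}$ to $Z_b$ as follows. Divide the stretch into $2J$ sections of $2Kk$ points, and the first half of each section into $K$ slots of $k$ points. Put $D_b=Z_b-Z_{b-1}$, which is an integer. In each of the first $|D_b|$ sections, choose one slot uniformly and independently, and let $m/s$ move linearly across it by $\operatorname{sign}(D_b)$. Elsewhere $m$ is constant.

An interval of length $t\le Kk/n$ meets at most one such ramp, so $m$ changes on it by at most $s\min(1,tn/k)\le Lt^\alpha$. On a longer interval it changes by at most $2Js\le sK^\alpha\le Lt^\alpha$. Also $|m|\le Js\le L$. Thus $m$ satisfies Condition 1.

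*Separating levels from increments.* Write $Y_i=V_i+sU_i$, with $V_i=m(x_i)+\sigma G_i$. Given $V_i$, the density of $U_i$ is
$$1+a\cos2\pi(V_i/s+u-\phi_i),\qquad \phi_i=m(x_i)/s-\theta\pmod 1 .$$
The phase $\phi_i$ is 0 off the ramps. It is determined by $D_b$ and the chosen slots, and does not otherwise depend on $\theta$ or the levels.

On stretch $b$, decompose the vector $(\sigma G_i)$ into independent parts $swG'_{b-1}\mathbf 1$ and $N(0,\Sigma)$, where $G'_{b-1}$ is standard normal and $\Sigma=\sigma^2I-s^2w^2\mathbf 1\mathbf 1^{\mathsf T}$. By (A.8), the eigenvalues of $\Sigma$ are at least $\sigma^2/2$. Put $Z'_b=Z_b+wG'_b$. Then
$$V=sZ'_{b-1}\mathbf 1+s\mathbf r+N(0,\Sigma),$$
where the ramp profile $\mathbf r$ has entries bounded by $2J$. Given all the $Z_b$ and $Z'_b$, the stretches are therefore independent. The distribution of $(V,U)$ on stretch $b$ is $Q_{z,d}$, with $(z,d)=(Z'_{b-1},D_b)$, and the family $Q_{z,d}$ does not depend on $\theta$.

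*The ramps are nearly invisible.* We bound the total variation distance between $Q_{z,d}$ and $Q_{z,0}$. For each choice of slots, remove $s\mathbf r$ from the mean of $V$ while keeping the conditional distribution of $U$ given $V$. This costs at most $CJsT^{1/2}\le CJn^{-\xi/2}$, and it makes $V$ independent of the slots.

Now condition on $V$. Changing one phase gives a $\chi^2$ divergence of at most $2a^2/(1-a)\le4a^2$. In a section with a ramp, the likelihood ratio with respect to no ramp is an average over the $K$ slots. Its terms are independent, with mean 1 and second moment at most $e^{4a^2k}\le n^{\xi/2}$. The section thus has $\chi^2$ divergence at most $n^{-\xi/2}$ and total variation distance at most $n^{-\xi/4}$. Uniformly in $z$, it follows that
$$\sum_{|d|\le2J}\|Q_{z,d}-Q_{z,0}\|_{\rm TV}\le CJ^2n^{-\xi/4}\le\tfrac12 .$$

The pointwise minimum of the densities of the $Q_{z,d}$ consequently has mass at least $\frac12$. Hence
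$$Q_{z,d}=\tfrac12Q_z^{\circ}+\tfrac12Q^{\bullet}_{z,d}$$
for probability measures $Q_z^\circ$ and $Q^\bullet_{z,d}$.

Define $Q_{z,d}=Q_{z,0}$ for $|d|>2J$, and drop the restriction that the levels lie in $[-J,J]$. This changes the distribution of the data by $o(1)$ in total variation. The data can now be simulated, without knowing $\theta$, from the following record:

- all the $Z'_b$;
- a fair coin for each stretch;
- the increments $D_b$ of those stretches whose coin shows heads.

Reductions of this kind to an erasure channel are used in information percolation (Polyanskiy and Wu 2020).

*The record does not reveal $\theta$.* Given the coins, the revealed increments link the levels into independent runs. With probability tending to 1, every run contains at most $3\log n$ levels.

Consider such a run, with levels $z+e_1,\dots,z+e_j$, where $e_1=0$ and the integers $e_i$ are known from the record. Let the noisy values be $z'_1,\dots,z'_j$. Up to a factor that is free of $\theta$, its likelihood is
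$$\Big\{\sum_{z\in\mathbb Z+\theta}e^{-z^2/(2w^2)}\Big\}^{-j}\sum_{z\in\mathbb Z+\theta}\exp\Big[-\sum_{i=1}^j\frac{(z+e_i)^2+(z'_i-z-e_i)^2}{2w^2}\Big].$$
Poisson summation gives, uniformly in $\mu$, $\theta$, and $v\ge1$,
$$\sum_{z\in\mathbb Z+\theta}e^{-(z-\mu)^2/(2v)}=(2\pi v)^{1/2}\{1+O(e^{-2\pi^2v})\}.$$
Apply this with $v=w^2$ to the first sum and with $v=w^2/(2j)\ge(\log^3n)/6$ to the second. The likelihood ratio of the run under the two hypotheses is then $1+O(e^{-\log^3n})$, uniformly.

There are at most $n+1$ runs. The two distributions of the record, and hence those of the data, are therefore within $o(1)$ in total variation. An estimator that came strictly within $as/(4\pi)$ of $F^\theta$ would identify $\theta$, by (A.9). Under one of the hypotheses it must fail to do so with probability at least $\frac12-o(1)$. ∎
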